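# Writing onto Fast Fading Dirt at High SNR: A Sharp Pre-Log Bound for Continuous Fading and a 0.26-Bit Approximation for Fading Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the real "Writing onto Fast Fading Dirt" (WFFD) channel, a Gaussian state of power $c^2$ known to the transmitter is multiplied by i.i.d. fading known to the receiver. We study the capacity as $c^2$ and the transmit power $P$ both grow, for a fixed fading distribution with finite second moment. Let $\sigma\in[0,1]$ be the *spread* of this distribution, the lower density of the binary scales at which the fading is uncertain. For every continuous (atom-free) distribution, we prove that the pre-log gained from state knowledge is at most $(1-\sigma)/2$. For every $\sigma$, some distribution attains this bound along a sequence of powers. The converse is an entropy inequality with the exponent of the sharp projection theorem for planar sets of dimension one, but with the spread in place of the dimension of the fading. The spread is never smaller than that dimension and can be much larger. When the fading has a density with finite differential entropy, we also give an explicit formula within $0.26+o(1)$ bits of capacity, uniformly in $P/c^2$. This covers Gaussian, Rayleigh and uniform fading.

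## Introduction

Costa [1] showed that additive interference known to the transmitter does not reduce the capacity of the Gaussian channel. His pre-coder needs the exact gain through which the interference reaches the receiver. In the WFFD channel this gain changes at every channel use, and only the receiver learns it.

Rini and Shamai [3] studied this channel for several special fading distributions, including antipodal fading, for which half of the interference-free pre-log survives. They left open the capacity under general continuous fading, naming the Gaussian, Rayleigh and uniform distributions. They also left open the behaviour under strong interference, where they expected pre-coding to become ineffective.

This paper asks which property of the fading destroys the value of state knowledge, and how much value remains.

### Related Results

The capacity is given by the Gel'fand–Pinsker formula [2], which is hard to evaluate. Rates achievable with Gaussian signalling appear in [4], [5].

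A closely related entropy difference governs the two-antenna broadcast channel in which one user's channel is uncertain. There, a generic finite set of channel values leaves half a degree of freedom to be gained by pre-coding [6]. Davoodi and Jafar [7] proved that a bounded density leaves none, with an error term of order $\log\log P$. For finitely many rational values, the corresponding entropy inequalities are the subject of the arithmetic Kakeya conjecture [8], [9].

Distributions between these extremes lead to the sharp projection theorem of Ren and Wang [10], which builds on work of Orponen and Shmerkin [11]. We compare it with our converse in Sec. II.

### Contributions

Throughout, the fading distribution is fixed with finite second moment, and $\min\{P,c^2\}\to\infty$.

• **Sec. III – Arbitrary continuous distributions.** We bound the pre-log by $(1-\sigma)/2$ and show that no smaller function of $\sigma$ is a valid bound. The pre-log therefore vanishes for every density, and also for singular distributions of arbitrarily small positive dimension that are uncertain at all scales. The converse reduces the problem to the addition of sets of digit positions, where Mann's theorem supplies the sharp constant.

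• **Sec. IV – Distributions with a density.** If $h(A)$ is finite, we show that the capacity is within $0.26+o(1)$ bits of
$$G(P/c^2)+\log\ln\min\{P,c^2\}-h(A),$$
where $G$ is an explicit one-dimensional maximization. State knowledge thus gives an unbounded, doubly logarithmic gain, however strong the interference is.

### Paper Organization

Sec. I defines the model and reduces capacity to a scalar entropy problem. Sec. II states the earlier results that we use. Secs. III and IV prove the two main theorems, and Sec. V concludes. The lemmas are proved in the appendices.

## I. Channel Model

The channel output is
$$Y_t=X_t+cA_tS_t+Z_t. \tag{1}$$
The sequences $S_t$ and $Z_t$ are i.i.d. $\mathcal N(0,1)$, the fading $A_t$ is i.i.d. with distribution $\mu$, and the three sequences are independent. The transmitter has power $P$ and knows the state sequence non-causally. The receiver knows the fading sequence. We always assume $\mathbb E A^2<\infty$, and $\log$ is to base two.

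With $V=cS$, the capacity is [2], [3]
$$\mathcal C=\sup\; I(U;Y|A)-I(U;V), \tag{2}$$
where $(U,X,V)$ is independent of $(A,Z)$, $\mathbb EX^2\le P$ and $I(U;V)<\infty$. It is non-increasing in $c$ [3, Lem. I.2].

Put
$$L=\min\{\sqrt P,c\},\qquad \ell=\log L,\qquad \rho=P/c^2 .$$
Asymptotic statements about $\mathcal C$ refer to $L\to\infty$ with $\mu$ fixed, and are uniform in $\rho$.

**Definition 1. Pre-log.** The pre-log gained from state knowledge is
$$d(\mu)=\limsup_{L\to\infty}\frac{\mathcal C-\frac12\log(1+\rho)}{\log L}. \tag{3}$$

Treating the interference as noise achieves $\frac12\log(1+\rho)-O(1)$, so $d(\mu)\ge0$. For $c^2\ge P$, the ratio in (3) is asymptotically the usual $\mathcal C/(\frac12\log P)$.

**Definition 2. Spread.** Let $\mu(a,r)=\Pr[|A-a|\le r]$. For an integer $K\ge1$, the *uncertain scales* at $a$ are the integers in
$$\mathcal W_K(a)=\{w\ge0:\ \mu(a,2^{-w-K})\le\tfrac12\,\mu(a,2^{-w})\}.$$
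The spread $\sigma(\mu)$ is the supremum of the $s\in[0,1]$ for which
$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\big[\,|\mathcal W_K(A)\cap[0,n)|<sn\,\big]=0. \tag{4}$$

Thus $w$ is uncertain if knowing the fading to $w$ bits does not pin it down to $w+K$ bits.

**Lemma I.1. Spread and dimension.** *If $\liminf_{r\to0}\log\mu(a,r)/\log r\ge s$ for $\mu$-almost every $a$, that is, if $\mu$ has lower Hausdorff dimension at least $s$, then $\sigma(\mu)\ge s$. In particular, every distribution with a density has spread one.*

*Proof:* See App. A. ∎

The spread can be much larger than the dimension. Suppose that $\mu(a,r)$ is comparable to $r^s$ for all $a$ in the support and all $r\le1$, as for the Cantor distribution. Then every scale is uncertain once $K$ is large, so $\sigma(\mu)=1$ however small $s>0$ is.

Define
$$G(\rho)=\sup_{t^2\le\rho}\tfrac12\mathbb E\log(\rho+2tA+A^2),\qquad \Gamma(\Lambda)=\sup\; h(V_0)-h(X_0+AV_0+Z\,|\,A). \tag{5}$$
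The second supremum is over pairs $(X_0,V_0)$ in $[-\Lambda,\Lambda]^2$, independent of $(A,Z)$, with $h(V_0)$ finite. Translating the pair does not change its objective.

The function $G$ is non-decreasing. For $\lambda\ge1$,
$$\tfrac12\mathbb E\log(\rho+A^2)\le G(\rho)\le\mathbb E\log(\sqrt\rho+|A|),\qquad G(\lambda\rho)\le G(\rho)+\tfrac12\log\lambda, \tag{6}$$
where the last inequality follows by replacing $t$ with $t/\lambda$.

**Lemma I.2. Reduction to an entropy difference.** *For every $\mu$ with finite second moment,*
$$G(\rho)+\Gamma(L/\ell)-o(1)\ \le\ \mathcal C\ \le\ G(\max\{\rho,\ell^{-2}\})+\Gamma(\ell^2L)+o(1). \tag{7}$$

*Proof:* See App. B. ∎

## II. Related Results

• **The sharp projection theorem.** Let a planar Borel set have Hausdorff dimension one, and let $0\le s\le1$. Ren and Wang [10] proved that the directions in which its projection has dimension below $(1+s)/2$ form a set of dimension at most $s$. With dimension in place of spread, our Th. III.2 would be an entropy counterpart of this statement. Our proof does not use [10] or [11], and it yields the same exponent under the weaker hypothesis on the spread.

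Two of its ideas have precedents. Bourgain [12] and Orponen [13] compare the scales at which sets branch in their work on discretized sum-product estimates. Einsiedler and Katok [14] derive uniformity from local independence in several coordinate systems.

• **Hochman's inverse theorem.** Let $H_j(\xi)$ be the entropy of a distribution $\xi$ on the dyadic intervals of length $2^{-j}$. The following is [15, Th. 2.7], averaged over dyadic components.

**Theorem II.1 [15].** *For every $\theta>0$ and integer $m\ge1$ there is $\delta>0$ such that the following holds for all large $B$. If $\xi,\zeta$ are distributions on $[0,1]$ and $H_B(\xi*\zeta)<H_B(\xi)+\delta B$, then all but $\theta B$ of the indices $j\in\{1,\dots,B\}$ satisfy*
$$H_{j+m}(\zeta)-H_j(\zeta)\le\theta m\quad\text{or}\quad H_{j+m}(\xi)-H_j(\xi)\ge(1-\theta)m .$$

• **Mann's theorem.** The Schnirelmann density of a set $E$ of non-negative integers is $\inf_{y\ge1}|E\cap[1,y]|/y$, with $y$ an integer.

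**Theorem II.2 [16].** *If $E_1,E_2$ contain $0$ and have Schnirelmann densities $\beta_1,\beta_2$, then $E_1+E_2$ has Schnirelmann density at least $\min\{1,\beta_1+\beta_2\}$.*

• **The arithmetic removal lemma.**

**Theorem II.3 [17].** *For every $\eta'>0$ there is $\eta>0$ with the following property. Suppose three subsets of an abelian group of order $N$ give at most $\eta N^2$ solutions of $e_1+e_2+e_3=b$. Then deleting at most $\eta'N$ elements from each set destroys all solutions.*

## III. WFFD Channel with an Arbitrary Continuous Fading Distribution

**Theorem III.1. Sharp pre-log bound.** *If $\mu$ has no atoms and has finite second moment, then*
$$d(\mu)\le\frac{1-\sigma(\mu)}2. \tag{8}$$
*For every $\sigma\in[0,1]$, equality holds for some atom-free $\mu$ on $[1/3,1]$ with spread $\sigma$.*

The converse rests on the following inequality. We write $[x]_i=\lfloor2^ix\rfloor$. In Th. III.2 and its proof, $(X,S)$ denotes an arbitrary pair in the unit square.

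**Theorem III.2. Projection inequality.** *Let $\mu$ be as in Th. III.1. As $n\to\infty$, uniformly over all pairs $(X,S)$ in $[0,1)^2$ independent of $A$,*
$$H([S]_n)-H([X+AS]_n\,|\,A)\le\Big(\frac{1-\sigma(\mu)}2+o(1)\Big)n. \tag{9}$$

*Proof of Th. III.1:*

• **Achievability.** We adapt the lattice examples for exceptional projections of Kaufman and Mattila [18].

Choose integers $0=n_0<s_1\le n_1<s_2\le n_2<\cdots$ with $s_j/n_j\to\sigma$ and $n_{j-1}/s_j\to0$. Let $\Theta\in[0,1]$ have independent fair binary digits at the positions in $\bigcup_j(n_{j-1},s_j]$, and zeros elsewhere. This set of positions is infinite and has lower density $\sigma$. Hence $\Theta$ has no atoms and has lower Hausdorff dimension at least $\sigma$. The same holds for
$$A=1/(\Theta+\tau),\qquad \tau\in[1,2].$$
By Lem. I.1, its spread is at least $\sigma$.

Fix $j$ and write $n=n_j$, $s=s_j$, $b=\lfloor(n-s)/2\rfloor$ and $\Delta=2^{n-b-s}\ge2^b$. Call $\tau$ bad for $j$ if $2^si\tau$ is within $2^{-b}n^{-2}$ of an integer for some integer $1\le i<2^b$. The bad set has measure at most $2n^{-2}$. By the Borel–Cantelli lemma, we can fix a $\tau$ that is bad for only finitely many $j$.

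Let $J_1$, $J_2$, $D$ be independent and uniform on $\{0,\dots,2^{b+s}-1\}$, $\{0,\dots,2^b-1\}$ and $[0,1]$, respectively. Set
$$X_0=\Delta2^sJ_2,\qquad V_0=\Delta(J_1-\tau2^sJ_2)+D.$$
For large $j$, the $2^{2b+s}$ values of $V_0-D$ are $n^{-2}$-separated. Thus $h(V_0)\ge2b+s-O(\log n)$.

On the other hand, $\Theta$ is within $2^{-n}$ of $q2^{-s}$ for an integer $0\le q\le2^s$ determined by $A$. Therefore
$$X_0+AV_0=A\Delta(J_1+qJ_2)+O(1).$$
Given $A$, the integer $J_1+qJ_2$ takes at most $2^{b+s+1}$ values, so $h(X_0+AV_0+Z|A)\le b+s+O(1)$. It follows that
$$\Gamma(2^{n+2})\ge b-O(\log n)=\Big(\frac{1-\sigma}2-o(1)\Big)n .$$
Since $A\ge1/3$, (6) gives $G(\rho)\ge\frac12\log(1+\rho)-O(1)$. Now (7) yields $d(\mu)\ge(1-\sigma)/2$. By (8), the spread is then exactly $\sigma$.

• **Converse.** Given a pair in $[-\Lambda,\Lambda]^2$, let $n=\lceil\log\Lambda\rceil+2$, translate the pair into $[0,2^n)^2$, and scale it by $2^{-n}$. We have $h(V_0)\le H(\lfloor V_0\rfloor)$. Also, any bounded $T$ independent of $Z$ satisfies
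$$H(\lfloor T\rfloor)\le I(T;T+Z)+H(\lfloor T\rfloor\,|\,T+Z)\le h(T+Z)+O(1),$$
with an absolute constant. Hence (9) gives $\Gamma(\Lambda)\le\big(\frac{1-\sigma(\mu)}2+o(1)\big)\log\Lambda$. By (6), the first term of the upper bound in (7) is at most $\frac12\log(1+\rho)+O(1)$. This proves (8). ∎

### 1) Three sets of digit positions

Put $Y_a=X+aS$. If the left side of (9) is large, then many digits of $S$ are ambiguous given $Y_A$, and many digits of $Y_A$ are predictable. We will show that an ambiguous position $i$, an uncertain scale $w$ and a predictable position $k$ rarely satisfy $i+w=k$. Mann's theorem then limits the three densities.

Let $f(i,k)$ be minus the logarithm of the conditional probability, given $A$, of the realized value of $([S]_i,[Y_A]_k)$. This random function is non-decreasing in both arguments. Raising either argument by $m$ splits each cell into at most $2^m$ cells, so the resulting increment $\Delta f$ satisfies $\mathbb E2^{\Delta f}\le2^m$. Consequently,
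$$\mathbb E(\Delta f-m)^+\le1,\qquad \Pr[\Delta f>m+x]\le2^{-x}. \tag{10}$$

For $\epsilon\in(0,1)$, an integer $m$, and integers $0\le u\le v\le n$, define the random sets of integers
$$\begin{aligned}\mathcal S_{u,v}&=\{i\in[u,v]:\ f(i+m,v)-f(i,v)>\epsilon m\},\\ \mathcal Y_{u,v}&=\{k\in[u,v]:\ f(u,k+m)-f(u,k)<(1-\epsilon)m\}.\end{aligned} \tag{11}$$
These are the ambiguous and the predictable positions. Let $N^K_{u,v}$ count the pairs $(i,k)\in\mathcal S_{u,v}\times\mathcal Y_{u,v}$ with $k-i\in\mathcal W_K(A)$.

**Lemma III.3. Few solutions.** *Fix $\epsilon$, $K$ and $\theta_0>0$. For every sufficiently large $m$, and then for all sufficiently large $n$, we have $\mathbb EN^K_{u,v}\le\theta_0n^2$. The thresholds do not depend on $u$, $v$ or the distribution of $(X,S)$.*

*Proof:* See App. C. ∎

**Lemma III.4. Many solutions.** *Let $\alpha_1,\alpha_2,\alpha_3\in(0,1]$ have sum greater than one. There is $\eta\in(0,1)$ such that the following holds for large $n$. If $E_1,E_2,E_3\subseteq\{0,\dots,n\}$ satisfy*
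$$|E_t\cap[0,x)|\ge\alpha_tx-\eta n\qquad(t=1,2,3;\ \ x=0,\dots,n),$$
*then at least $\eta n^2$ triples in $E_1\times E_2\times E_3$ have $n-3\le e_1+e_2+e_3\le n$.*

*Proof:* See App. D. ∎

### 2) Proof of Th. III.2

Suppose first that $\sigma(\mu)=0$. Two projections determine $S$, so
$$H([S]_n)\le H([Y_a]_n)+H([Y_{a'}]_n)+\min\{n,\ \log^+|a-a'|^{-1}+O(1)\}.$$
Average over independent $a,a'\sim\mu$. Since $\mu$ has no atoms, the last term has mean $o(n)$. The left side of (9) is therefore at most $\frac12H([S]_n)+o(n)\le n/2+o(n)$.

Now let $0<s<\sigma(\mu)$ and $0<\epsilon<1/4$, and put $\beta=(1-s)/2+2\epsilon$. Take $\eta$ from Lem. III.4 for the densities $(\beta-\epsilon,\beta-\epsilon,s)$, whose sum is $1+2\epsilon$. Let $\gamma=\epsilon\eta/6$. Fix a grid of $O(1/\gamma)$ integers in $[0,n]$ that contains $0$ and $n$ and has gaps at most $\gamma n$.

*A likely event.* Let $\mathcal E$ be the event that, for all grid points $u\le x\le v$:

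(a) $f(v,u)-f(x,u)\le v-x+\gamma n$;

(b) $f(u+m,v)$ and $f(u,v+m)$ are at most $f(u,v)+\gamma n$;

(c) $\frac1m\sum_{i=0}^n\big(f(i+m,v)-f(i,v)-m\big)^+\le\gamma n$;

(d) $|\mathcal W_K(A)\cap[0,x)|\ge sx-\gamma n$;

(e) $N^{K+3}_{u,v}<\eta\epsilon^2n^2/16$.

The number of conditions is bounded independently of $n$. First choose $K$ so that (d) is likely, using (4). Next choose $m$ so that (c) and (e) are likely, using (10), Lem. III.3 and Markov's inequality. By (10), conditions (a) and (b) fail with vanishing probability as $n\to\infty$. We can thus ensure $\Pr[\mathcal E]\ge1-\epsilon$ for all large $n$.

*An extremal interval.* Define $g(u,v)=f(v,u)-f(u,v)$. We claim that $g(0,n)\le(\beta+\epsilon)n$ on $\mathcal E$.

Suppose not, and choose grid points $u\le v$ maximizing $g(u,v)-\beta(v-u)$. The maximum exceeds $\epsilon n$. By (a),
$$g(u,v)\le f(v,u)-f(u,u)\le v-u+\gamma n,$$
so $n':=v-u\ge\epsilon n/2$. For each grid point $x\in[u,v]$, monotonicity, (a) and maximality give
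$$f(x,v)-f(u,v)\ge g(u,v)-g(x,v)\ge\beta(x-u), \tag{12}$$
$$v-x-\big(f(u,v)-f(u,x)\big)\ge g(u,v)-g(u,x)-\gamma n\ge\beta(v-x)-\gamma n. \tag{13}$$

*Densities.* By telescoping, (b) and (12),
$$\frac1m\sum_{i=u}^{x-1}\big(f(i+m,v)-f(i,v)\big)\ge f(x,v)-f(u+m,v)\ge\beta(x-u)-\gamma n .$$
Together with (11) and (c), this gives
$$|\mathcal S_{u,v}\cap[u,x)|\ge(\beta-\epsilon)(x-u)-2\gamma n.$$
Similarly, by (b) and (13),
$$\frac1m\sum_{k=x+1}^{v}\big(f(u,k+m)-f(u,k)\big)\le f(u,v+m)-f(u,x)\le(1-\beta)(v-x)+2\gamma n ,$$
and so
$$|\mathcal Y_{u,v}\cap(x,v]|\ge(\beta-\epsilon)(v-x)-2\gamma n.$$

Passing from grid points to arbitrary integers $x$ costs at most another $\gamma n$, and $3\gamma n\le\eta n'$. Lem. III.4, with $n'$ in place of $n$, therefore applies to
$$E_1=\mathcal S_{u,v}-u,\qquad E_2=v-\mathcal Y_{u,v},\qquad E_3=(\mathcal W_K(A)-3)\cap[0,n'].$$
It gives at least $\eta n'^2$ triples $(i,k,w)$ in $\mathcal S_{u,v}\times\mathcal Y_{u,v}\times\mathcal W_K(A)$ with $0\le w-3\le k-i\le w$.

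By Def. 2, each such $k-i$ lies in $\mathcal W_{K+3}(A)$. Each pair $(i,k)$ occurs in at most four triples. Hence $N^{K+3}_{u,v}\ge\eta\epsilon^2n^2/16$, contradicting (e). This proves the claim.

*Conclusion.* The left side of (9) is at most
$$H([S]_n,[Y_A]_0|A)-H([Y_A]_n|A)=\mathbb Eg(0,n).$$
Outside $\mathcal E$, use $g(0,n)\le f(n,0)-f(0,0)$ and (10). This gives $\mathbb Eg(0,n)\le(\beta+2\epsilon)n+1$. Letting $\epsilon\to0$ and $s\to\sigma(\mu)$ proves (9). ∎

## IV. WFFD Channel with a Fading Density

For a density, Th. III.1 gives pre-log zero. The next theorem identifies the remaining terms.

**Theorem IV.1. Outer bound and approximate capacity for fading densities.** *Let $A$ have a density, finite second moment and finite differential entropy. Put*
$$R=G(P/c^2)+\log\ln\min\{P,c^2\}-h(A). \tag{14}$$
*As $\min\{P,c^2\}\to\infty$, uniformly in $P/c^2$,*
$$R-\kappa-o(1)\le\mathcal C\le R+o(1),$$
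*where*
$$\kappa=\log(2\ln2)+\frac12\int_{-1/2}^{1/2}\log\Big(\frac{\pi e}6\Big(z^2+\frac49\Big)\Big)dz<0.26 .$$

*Proof:* Bounding $h(A)$ by the cross-entropy with the density proportional to $|a|^{-1/2}e^{-a^2}$ shows that $\mathbb E\log|A|>-\infty$. By (6), $G(\rho)\to\mathbb E\log|A|$ as $\rho\to0$. The two values of $G$ in (7) therefore differ by $o(1)$, and it suffices to prove
$$-\kappa-o(1)\le\Gamma(\Lambda)-\log\ln\Lambda^2+h(A)\le o(1)\qquad(\Lambda\to\infty). \tag{15}$$

• **Achievability.** The transmitter pre-codes each binary digit of the state against a different fading value. This is the digit construction of planar Kakeya sets [19], with the values chosen according to $\mu$.

Let $b_1,b_2,\dots$ be independent fair bits and let $(\alpha_k)$ be a bounded sequence. Set
$$V_0=\sum_{k\ge1}b_k2^{N-k},\qquad X_0=-\sum_{k\ge1}\alpha_kb_k2^{N-k}.$$
Then $h(V_0)=N$. Conditioning on $b_1,\dots,b_j$ and using the Gaussian entropy bound gives, for every $j\ge0$,
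$$h(V_0)-h(X_0+aV_0+Z)\ge-\frac12\log\Big[2\pi e\Big(4^{j-N}+\frac14\sum_{i\ge1}4^{-i}(a-\alpha_{j+i})^2\Big)\Big]. \tag{16}$$

Fix $\epsilon\in(0,1)$. By Rényi's quantization theorem [20], we can partition the line into bins of a common width $\tau$ whose probabilities $p_\nu$ satisfy
$$\sum_\nu p_\nu\log(\tau/p_\nu)\le h(A)+\epsilon.$$
Let $n=\lfloor(1-\epsilon)\log\Lambda\rfloor$ and $r=\lceil\log^2n\rceil$. Call a bin heavy if $p_\nu\ge n^{-1/2}$, and light otherwise. There are at most $\sqrt n$ heavy bins, all within $O(n^{1/4})$ of the origin.

For each heavy bin $[x,x+\tau)$ in turn, list the progression
$$x+k\Delta_\nu,\qquad 0\le k\le\lceil np_\nu\rceil+r,\qquad \Delta_\nu=\tau/(np_\nu).$$
Let $\alpha_1,\dots,\alpha_N$ be the whole list, and put $\alpha_k=0$ for $k>N$. Since $N\le n+o(n)$, the pair lies in $[-\Lambda,\Lambda]^2$ for large $\Lambda$.

For $a$ in a heavy bin, choose $\alpha_{j+1}$ in that bin's progression so that
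$$z=\frac{a-\alpha_{j+1}}{\Delta_\nu}-\frac13\in\Big[-\frac12,\frac12\Big).$$
At least $r$ terms of the progression follow it. In (16), the terms with $i>r$ and the term $4^{j-N}$ total $O(4^{-r}\sqrt n)=o(\Delta_\nu^2)$, uniformly over heavy bins. Moreover,
$$\sum_{i\ge1}4^{-i}\Big(z+\frac43-i\Big)^2=\frac13\Big(z^2+\frac49\Big).$$
The right side of (16) is thus at least
$$\log\frac{np_\nu}\tau-\frac12\log\Big(\frac{\pi e}6\Big(z^2+\frac49\Big)\Big)-o(1).$$
On each fixed bin, $z$ is a periodic function of $a$ whose period tends to zero. Since $A$ has a density, $z$ is asymptotically uniform on $[-1/2,1/2)$.

For $a$ in a light bin, take $j=0$. The right side of (16) is then at least $-\log(|a|+n)-O(1)$. These bins affect the average by $o(1)$, because $\mathbb E\log(1+|A|)<\infty$ and
$$\Pr[A\text{ is in a light bin}]\,\log n\le2\sum_{\nu\text{ light}}p_\nu\log(1/p_\nu)\to0 .$$
Finally, $\log n=\log\ln\Lambda^2-\log(2\ln2)+\log(1-\epsilon)+o(1)$. Averaging over $A$ and letting $\epsilon\to0$ proves the lower bound in (15). Integration gives
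$$\kappa\ln2=\ln(2\ln2)+\tfrac12\ln\tfrac{\pi e}6+\ln\tfrac56-1+\tfrac43\arctan\tfrac34\approx0.1788,$$
so $\kappa\approx0.258$.

• **Converse.** We use an entropy form of the pair-counting argument of Córdoba [21] and of Davoodi and Jafar [7].

Let $p$ be the density of $V_0$, $q$ that of $A$, and $\psi_a$ that of $X_0+aV_0+Z$. For $b\ge1$, Jensen's inequality gives
$$h(V_0)-h(X_0+AV_0+Z|A)+h(A)\le\log\mathbb E\Big[\frac{\psi_A(X_0+AV_0+Z)\,e^{-|A|/b}}{p(V_0)\,q(A)}\Big]+\frac{\mathbb E|A|}b\log e .$$
Let $\varphi$ be the $\mathcal N(0,2)$ density and let $(X_0',V_0')$ be an independent copy of the pair. Then
$$\mathbb E\psi_a(x+av+Z)=\mathbb E\varphi\big(x-X_0'+a(v-V_0')\big),$$
and
$$\int e^{-|a|/b}\varphi\big(x-x'+a(v-v')\big)\,da\le\min\{2b,\ |v-v'|^{-1}\}.$$
The expectation inside the logarithm is therefore at most
$$\sup_{|v'|\le\Lambda}\int_{-\Lambda}^{\Lambda}\min\{2b,|v-v'|^{-1}\}\,dv\le2\ln(4eb\Lambda).$$
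Taking $b=\ln\Lambda$ proves the upper bound in (15). ∎

As an example, let $P\to\infty$ and $c^2/P\to\infty$. Then $R=\log\ln P+\chi+o(1)$ with $\chi=\mathbb E\log|A|-h(A)$, which has the following values.

| Fading | $\chi$ (bits) |
|---|---|
| Zero-mean Gaussian | $-2.96$ |
| Rayleigh | $-1.28$ |
| Uniform on $[0,a]$ | $-1.44$ |

Without state knowledge the capacity is $\frac12\mathbb E\log\big(1+P/(1+c^2A^2)\big)$, which tends to zero in this regime.

### Discussion

For the densities of Th. IV.1, the expectation in [3] that pre-coding becomes ineffective holds for the pre-log. It fails for any bounded additive gap.

Several questions remain open. We do not determine where in the 0.26-bit interval the capacity lies. The bound (8) is sharp as a function of the spread, but we do not determine the pre-log of each distribution with spread below one. Both results are asymptotic, and they do not cover complex fading or fading with memory.

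## V. Conclusions

For atom-free fading with finite second moment, state knowledge contributes a pre-log of at most $(1-\sigma)/2$, and this bound is attained for every spread $\sigma$. The bound depends on how many scales are uncertain, even if each carries little entropy. For densities with finite entropy, a doubly logarithmic gain remains. Pre-coding each digit of the state against its own fading value then comes within $0.26+o(1)$ bits of capacity.

## Appendix A. Proof of Lem. I.1

Let $\phi(w)=-\log\mu(A,2^{-w})$ and $D_w=\phi(w+K)-\phi(w)$.

Partition the line into intervals of length $2^{-w-K}$. The contribution of one interval to $\mathbb E2^{D_w}$ is at most the probability of its $2^{-w}$-neighbourhood. Each point lies in at most $2^{K+2}$ such neighbourhoods. Hence $\mathbb E2^{D_w}\le2^{K+2}$, and so $\mathbb E(D_w-K)^+\le3$.

We have $D_w<1$ for $w\notin\mathcal W_K(A)$, while $\sum_{w<n}D_w\ge K(\phi(n)-\phi(K))$. Therefore
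$$|\mathcal W_K(A)\cap[0,n)|\ge\phi(n)-\phi(K)-\frac1K\Big(n+\sum_{w<n}(D_w-K)^+\Big).$$
The last term has mean at most $4n/K$, and $\liminf\phi(n)/n\ge s$ almost surely. Markov's inequality now gives (4) for every number below $s$.

A density satisfies the hypothesis with $s=1$ by the Lebesgue differentiation theorem. ∎

## Appendix B. Proof of Lem. I.2

• **Achievability.** Take $(X_0,V_0)$ in $[-L/\ell,L/\ell]^2$. Let $P'=(1-4\ell^{-2})P$ and $t^2c^2\le P'$. Let $X_1\sim\mathcal N(0,P'-t^2c^2)$, with $X_1$, $V$ and $(X_0,V_0)$ independent. In (2), choose
$$U=(X_1,\ V-V_0),\qquad X=X_1+t(V-V_0)+X_0 .$$
The power constraint holds because $|X_0-tV_0|\le2\sqrt P/\ell$. We have
$$\begin{aligned}h(Y|A)&\ge h(X_1+(A+t)V\,|\,A)=h(V)+\tfrac12\mathbb E\log(P'/c^2+2tA+A^2),\\ h(Y|U,A)&\le h(X_0+AV_0+Z\,|\,A),\\ I(U;V)&=h(V-V_0)-h(V_0)\le h(V)+\tfrac12\log(1+\ell^{-2})-h(V_0).\end{aligned}$$
Optimize over $t$ and the pair, and use (6) to replace $P'$ by $P$.

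• **Converse.** Since $\mathcal C$ is non-increasing in $c$, we may replace $c$ by $\min\{c,\ell\sqrt P\}$. This leaves $L$ unchanged, turns $\rho$ into $\max\{\rho,\ell^{-2}\}$, and ensures $c\le\ell L$. The objective in (2) equals
$$\big[h(Y|A)-h(V)\big]+\big[h(V|U)-h(Y|U,A)\big].$$
By the Gaussian entropy bound with $t=\mathbb E[XV]/c^2$, the first bracket is at most $G((P+1)/c^2)$. By (6), this is at most $G(P/c^2)+o(1)$.

For the second bracket, put $\Lambda=\ell^2L$ and let $D$ be an independent uniform variable on $[0,1)$. Let $J=(J_1,J_2)$, where $J_1$ is the integer nearest to $V/\Lambda$ and $J_2=\lfloor X/\Lambda+D\rfloor$. Then
$$\mathbb E|J_1|\le2c/\Lambda\to0,\qquad \mathbb E\big|J_2-\lfloor Y/\Lambda+D\rfloor\big|=\mathbb E|Y-X|/\Lambda\to0 .$$
An integer variable with vanishing mean absolute value has vanishing entropy, so $H(J|Y,D)=o(1)$. With $U'=(U,D,J)$, it follows that
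$$\begin{aligned}h(V|U)&\le h(V|U')+H(J|U,D),\\ h(Y|U,A)&\ge h(Y|U',A)+H(J|U,D)-o(1).\end{aligned}$$
Given $U'$, the pair $(X,V)$ lies in a translate of $[-\Lambda,\Lambda]^2$ and is independent of $(A,Z)$. The second bracket is thus at most $\Gamma(\Lambda)+o(1)$. ∎

## Appendix C. Proof of Lem. III.3

Let $\theta=\epsilon\theta_0/6$, and let $m$ be large compared with $K/\theta$. Take $\delta$ from Th. II.1, and then take $B$ large. All constants in $O(\cdot)$ below are absolute.

*Step 1: Most pairs of digit blocks are nearly independent.* Put $F_a(i,k)=H([S]_i,[Y_a]_k)$ and
$$\begin{aligned}M_a(i,k)&=I\big([S]_{i+B};[Y_a]_{k+B}\,\big|\,[S]_i,[Y_a]_k\big)\\&=F_a(i+B,k)+F_a(i,k+B)-F_a(i,k)-F_a(i+B,k+B).\end{aligned}$$
This is a sum of $B^2$ non-negative terms of the same form with block length one. Those terms telescope, so for every $a$,
$$\sum_{0\le i,k\le n}M_a(i,k)\le B^2H([S]_{n+B})\le B^2(n+B). \tag{17}$$

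*Step 2: Two nearby fading values give a small convolution.* Fix $u\le i\le k\le v$ and put $w=k-i$. Take $a,a'$ with $2^{-w-K}<|a-a'|\le2^{-w}$. Write $Q=([S]_i,[Y_a]_k)$, and drop the arguments $(i,k)$ of $M$.

If $k'-i'\le w$, then $([S]_{i'},[Y_a]_{k'})$ and $([S]_{i'},[Y_{a'}]_{k'})$ determine each other up to $O(1)$ choices. Apply this at $(i,k)$, $(i+B,k)$ and $(i+B,k+B)$ to obtain
$$\begin{aligned}H([Y_{a'}]_{k+B}|Q)&\le F_{a'}(i,k+B)-F_{a'}(i,k)+O(1)\\&=F_{a}(i+B,k+B)-F_{a}(i+B,k)+M_{a'}+O(1)\\&\le H([Y_a]_{k+B}|Q)+M_{a'}+O(1).\end{aligned} \tag{18}$$

Let $y$ and $s$ be the fractional parts of $2^kY_a$ and $2^iS$, and let $\xi$ and $\zeta$ be their distributions given $Q$. Put $r=2^w(a'-a)$, so that $2^{-K}<|r|\le1$. Write $r\zeta$ for the distribution of $rs$. Given $Q$, we have $2^kY_{a'}=y+rs+\text{const}$.

For any coupling of $y$ and $s$, the entropy of $y+rs+\text{const}$ at resolution $2^{-B}$ is within $O(1)$ of the entropy of $\lfloor[y]_B+r[s]_B\rfloor$. This variable takes at most $2^{B+2}$ values. By Pinsker's inequality, the distribution of $([y]_B,[s]_B)$ given $Q$ is on average within total variation $\sqrt{M_a}$ of the product of its marginals. Passing to the product therefore changes that entropy by $O(1+B\sqrt{M_a})$ on average. By (18),
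$$\mathbb E\big[H_B(\xi*r\zeta)-H_B(\xi)\big]\le M_{a'}+O(1+B\sqrt{M_a}).$$

By concavity of entropy, the difference in brackets is always at least $-O(1)$. Markov's inequality shows that it is below $\delta B$, except on values of $Q$ with total probability at most
$$\pi(a,a')=\frac{O(1+M_{a'}+B\sqrt{M_a})}{\delta B}.$$

*Step 3: One of the two positions is excluded.* Condition on $A=a$ and on a non-exceptional value $Q=q$. Apply Th. II.1 to $\xi$ and $r\zeta$, translating the latter by one if $r<0$. For all but $\theta B$ indices $j$, one of the following two cases holds.

In the first case, $H_{j+m}(r\zeta)-H_j(r\zeta)\le\theta m$. Scaling by $r$ changes dyadic entropies by $O(K)$, so
$$H\big([S]_{i+j+m}\,\big|\,[S]_{i+j},Q=q\big)=H_{j+m}(\zeta)-H_j(\zeta)\le2\theta m .$$
Since $k\le v$, the variable $Q$ is a function of $([S]_{i+j},[Y_a]_v)$. Thus $f(i+j+m,v)-f(i+j,v)$ has conditional mean
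$$H\big([S]_{i+j+m}\,\big|\,[S]_{i+j},[Y_a]_v,Q=q\big)\le2\theta m .$$
Hence $i+j\in\mathcal S_{u,v}$ with conditional probability at most $2\theta/\epsilon$.

In the second case, $H_{j+m}(\xi)-H_j(\xi)\ge(1-\theta)m$. Given $[Y_a]_{k+j}$ and $Q=q$, the next $m$ bits of $Y_a$ then have average relative entropy at most $\theta m$ from the uniform distribution. Put
$$T=m-f(u,k+j+m)+f(u,k+j).$$
Since $u\le i$, the conditioning fixes $[S]_u$. So $2^{T-m}$, as a function of those $m$ bits, is a probability vector. Under uniform bits, $2^{T^+}\le1+2^T$ therefore has mean at most two. The variational inequality for relative entropy gives $\mathbb E[T^+|Q=q]\le\theta m+1\le2\theta m$. Hence $k+j\in\mathcal Y_{u,v}$ with conditional probability at most $2\theta/\epsilon$.

Combining the cases,
$$\frac1B\sum_{j=1}^B\Pr\big[i+j\in\mathcal S_{u,v},\ k+j\in\mathcal Y_{u,v}\,\big|\,A=a\big]\le\frac{3\theta}\epsilon+\pi(a,a'). \tag{19}$$

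*Step 4: Averaging over the fading.* If $w\in\mathcal W_K(a)$, the admissible values $a'$ have $\mu$-measure at least $\frac12\mu(a,2^{-w})$. Average (19) over $\mu$ conditioned on these values. Then integrate over $\{a:w\in\mathcal W_K(a)\}$ with respect to $\mu$. The resulting measure on $a'$ is at most $4\mu$, because
$$\int_{|a-a'|\le2^{-w}}\frac{\mu(da)}{\mu(a,2^{-w})}\le2 .$$
Indeed, on either half of the range of integration, the denominator is at least the measure of that half.

Now sum over $u\le i\le k\le v$. The shift by $j$ preserves $k-i$, so the left side is at least $\mathbb EN^K_{u,v}-B(n+1)$. By (17) and the Cauchy–Schwarz inequality, the terms involving $M$ sum to $o(n^2)$ for fixed $B$. Therefore
$$\mathbb EN^K_{u,v}\le\Big(\frac{\theta_0}2+\frac{O(1)}{\delta B}+o(1)\Big)n^2 .$$
Taking $B$ and then $n$ large proves the lemma. ∎

## Appendix D. Proof of Lem. III.4

Choose $\beta_t\in(0,\alpha_t)$ with $\sum_t\beta_t\ge1$, and let $\eta'=\min_t(\alpha_t-\beta_t)/6$. Suppose there are fewer than $\eta n^2$ of the stated triples.

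Apply Th. II.3 in $\mathbb Z/4n\mathbb Z$ to each of the four possible sums. If $\eta\le\eta'$ is small enough, deleting at most $\eta'n$ elements from each $E_t$ leaves sets $E_t'$ with no such triple. These sets satisfy
$$|E_t'\cap[0,x)|-\beta_tx\ge6\eta'x-2\eta'n .$$

Let $x_t\in\{0,\dots,n\}$ minimize the left side. The minimum is at most zero, so $x_t\le n/3$. By minimality,
$$|E_t'\cap[x_t,x_t+y)|\ge\beta_ty\qquad(y=1,\dots,n-x_t).$$
In particular, $x_t\in E_t'$. The set of integers
$$\widetilde E_t=\{0\}\ \cup\ \{e-x_t+1:\ e\in E_t',\ e\ge x_t\}\ \cup\ \{y:\ y>n-x_t\}$$
thus has Schnirelmann density at least $\beta_t$.

By two applications of Th. II.2, the sum of the three sets contains every non-negative integer. Write $n-\sum_tx_t=\sum_ty_t$ with $y_t\in\widetilde E_t$. Since $y_t\le n-x_t$, each $x_t+y_t$ lies in $E_t'+\{0,1\}$. This gives a triple in $E_1'\times E_2'\times E_3'$ with sum between $n-3$ and $n$, a contradiction. ∎
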